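# A TANGENT LAW LINKING TRAINING AND GENERALIZATION ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a learner who minimizes the empirical error over a class of machines with bounded loss, and show that the training curve determines the generalization curve. If the expected training error is plotted against $1/\sqrt n$, its tangent at sample size $n$ meets the vertical axis at the expected generalization error. We prove this law in a finite-sample form, with chords in place of tangents. For a class of VC dimension $d$ and sample sizes in a fixed ratio, the remainder is $\mathcal O(d\ln^2 n/n)$ under every distribution, which is optimal up to logarithms. No smoothness, convexity, identifiability, or margin condition is needed. It follows that the factor $2$ in Akaike's information criterion (AIC) is a special case of a factor $2\alpha$, where $n^{-\alpha}$ is the rate at which the training error approaches its limit. We also obtain near-monotonicity of learning curves and a size selection criterion computed from training errors. The proof rests on a Gaussian comparison theorem: the expected maximum of $N$ sums of $n$ bounded terms is within $\mathcal O(\ln N\ln n)$ of its Gaussian counterpart, whatever the covariance.

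## 1 INTRODUCTION

A complexity penalty is an estimate of the amount by which the training error of a machine understates its generalization error. A penalty with the correct leading constant therefore requires an exact relation between the two errors.

In regular parametric problems this relation is a symmetry. The expected training error lies below the error of the best machine by an amount of order $1/n$, and the expected generalization error lies above it by the same amount [2]. This is the source of the factor $2$ in the criteria of Akaike [1] and Takeuchi [22]. Wang and Venkatesh [26] carried the calculation along the path of gradient descent. They identified a precise link between the two errors as the prerequisite for optimal penalties, and left aside error surfaces that are flat at the optimum.

The symmetry survives in singular analytic models under a variance condition [27]. It also underlies the slope heuristics of Birgé and Massart [4], whose status in classification is among the open questions in Arlot's survey [3]. It is not, however, a general law. Watanabe [28] exhibited a flat error surface on which the two deviations have order $n^{-2/3}$ and ratio $1:3$, and asked for a theory containing both behaviors. Distribution-free theory [25] covers such problems but gives only bounds. Sharp descriptions of the excess error through localized suprema are available under convexity or curvature conditions [6, 24].

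In this paper we give a link for empirical error minimization that requires no assumption on the error surface. Let $\mathcal T(n)$ and $\mathcal G(n)$ be the expected training and generalization errors with $n$ examples. Informally,

$$\mathcal G(n)\approx\frac{d\,\big(\sqrt n\,\mathcal T(n)\big)}{d\sqrt n}=\mathcal T(n)+2n\frac{d\mathcal T}{dn}.$$

The precise statement, Theorem 2, is that for all $m<n$,

$$\mathcal G(n)-R\;\le\;\frac{\sqrt n\,\mathcal T(n)-\sqrt m\,\mathcal T(m)}{\sqrt n-\sqrt m}\;\le\;\mathcal G(m)+R .$$

For VC dimension $d$ and a fixed ratio $n/m$, the remainder $R$ is $\mathcal O(d\ln^2n/n)$. Up to logarithms this is the error of learning without noise, and an example shows that a remainder of order $d/n$ is unavoidable. The law is thus informative over essentially the whole range of rates from $d/n$ to $\sqrt{d/n}$. For analytic machines we show that it reaches the scale $1/n$ as well, so that it contains the classical symmetry.

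The main theorems are proved by combining a scaling argument with a Gaussian comparison. If the sampling noise were Gaussian, reducing the sample would be equivalent to amplifying the noise, and the response of the training error to amplified noise measures the generalization gap. The difficulty is to justify the Gaussian replacement to accuracy nearly $1/n$ when neighboring machines are almost perfectly correlated. Theorem 1 does this by using the log-concavity of the probability that a given machine is selected.

## 2 THE LEARNING PROBLEM

The examples $z_i=(x_i,y_i)$ are drawn independently from an unknown distribution $P$. Machines are indexed by an arbitrary set $\Theta$, and $q(z,\theta)$ is the loss of machine $\theta$ on example $z$. For instance, $\Theta$ may be a class of classifiers with the 0-1 loss, or the weight space of a neural network with the square-law loss. The error, the empirical error, and the best error in the class are

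$$\mathcal E(\theta)\triangleq\int q(z,\theta)\,P(dz),\qquad \mathcal E_n(\theta)\triangleq\frac1n\sum_{i=1}^nq(z_i,\theta),\qquad \mathcal E^*\triangleq\inf_\theta\mathcal E(\theta).$$

The infimum need not be attained, and a minimizer need not be unique.

A training procedure returns a possibly randomized machine $\hat\theta_n\in\Theta$. Its optimization error is

$$\eta_n\triangleq\mathbb E\Big\{\mathcal E_n(\hat\theta_n)-\inf_\theta\mathcal E_n(\theta)\Big\}.$$

We call training *exact* if $\eta_n=0$ for all $n$. Ties may be broken in any way. As usual, the suprema and infima below are assumed measurable.

## 3 TRAINING AND GENERALIZATION CURVES

Define the training curve, the generalization curve, and the training deficit by

$$\mathcal T(n)\triangleq\mathbb E\inf_\theta\mathcal E_n(\theta),\qquad \mathcal G(n)\triangleq\mathbb E\,\mathcal E(\hat\theta_n),\qquad \mathcal D(n)\triangleq\mathcal E^*-\mathcal T(n)\ge0 .$$

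For integers $1\le m<n$, put

$$r\triangleq\sqrt{n/m},\qquad \lambda\triangleq\frac r{r-1}\le\frac{2n}{n-m},\qquad \Gamma(m,n)\triangleq\frac{r\,\mathcal T(n)-\mathcal T(m)}{r-1}.$$

The number $\Gamma(m,n)$ is the difference quotient displayed in the introduction. It is also the vertical intercept of the line through $(m^{-1/2},\mathcal T(m))$ and $(n^{-1/2},\mathcal T(n))$.

To connect the two curves, multiply the sampling noise by a factor $a\ge0$ and set

$$U_k(a)\triangleq\mathbb E\inf_\theta\big\{\mathcal E(\theta)+a\,(\mathcal E_k-\mathcal E)(\theta)\big\}.$$

Then $U_k(1)=\mathcal T(k)$. Evaluating the expression in braces at $\hat\theta_k$ gives

$$U_k(a)\le(1-a)\,\mathcal G(k)+a\,\mathcal T(k)+a\eta_k. \tag{1}$$

Our task is to show that $U_k(a)$ is very nearly a function of $a/\sqrt k$ alone.

*On notation:* We write $q_\theta=q(\cdot,\theta)$, $Qf=\int f\,dQ$, and $P_k$ for the empirical distribution of $k$ examples. The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|_\infty$. The letter $C$ denotes an absolute constant unless stated otherwise. Finally,

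$$\psi(t)\triangleq t\ln(e+1/t),\qquad\psi(0)\triangleq0 .$$

This function is increasing and satisfies $\psi(t)\ge t$ and $\psi(2t)\le2\psi(t)$.

## 4 GAUSSIAN COMPARISON

We compare the expected maximum of $N$ sums of $n$ bounded terms with that of a Gaussian vector. The familiar method smooths the maximum and exchanges the summands for Gaussian ones [23, 5, 7]. In its basic form it gives an error of order $n^{1/3}(\ln N)^{2/3}$. For the related approximation of the distribution function, the rate in [8] for general correlations is $n^{-1/4}$, while the rates near $n^{-1/2}$ in [18, 9, 11] require nondegeneracy of the covariance. Such conditions fail in learning problems.

We also exchange summands, and, as in Lopes [18], let the Gaussian terms already inserted supply additional smoothing. The step that removes all conditions on the covariance is identity (3) below.

Let $\xi$ be a centered random vector in $\mathbb R^N$, $N\ge2$, with $\|\xi\|_\infty\le\frac12$ and covariance $\Sigma=AA^{\mathsf T}$. Let $g$ be a standard normal vector and $W=Ag$. For $v\in\mathbb R^N$ and $\tau\ge0$, define

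$$F(v)\triangleq\ln\sum_je^{v_j},\qquad \pi_j(v)\triangleq e^{v_j-F(v)},\qquad F_\tau(v)\triangleq\mathbb E\,F(v+\sqrt\tau\,W),$$

and write $\mathcal L\triangleq\sum_{j,k}\Sigma_{jk}\partial_j\partial_k$. All derivatives of $F$ of positive order are bounded, so we may differentiate under expectations. The form $y^{\mathsf T}\nabla^2F\,y$ is the variance of the coordinates of $y$ under the weights $\pi_j$. Together with the heat equation, this gives

$$0\le y^{\mathsf T}\nabla^2F\,y\le\|y\|_\infty^2,\qquad 0\le\mathcal LF_\tau\le\tfrac14,\qquad \partial_\tau F_\tau=\tfrac12\mathcal LF_\tau. \tag{2}$$

**Lemma 1** *For every $v\in\mathbb R^N$ and $\tau\ge0$,*

$$\big|\mathbb E\,F_\tau(v+\xi)-F_{\tau+1}(v)\big|\le\min\Big\{\frac18,\ \frac{5\ln N}{4\tau}\Big\}.$$

PROOF: By (2), both $\mathbb EF_\tau(v+\xi)-F_\tau(v)$ and $F_{\tau+1}(v)-F_\tau(v)$ lie in $[0,\frac18]$. This proves the first bound. For the second, let $\tau>0$. We compare both increments with $\frac12\mathcal LF_\tau(v)$.

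Put $p_j(v)\triangleq\partial_jF_\tau(v)=\mathbb E\,\pi_j(v+\sqrt\tau Ag)$. These numbers are positive and sum to one. Each $\pi_j$ is log-concave because $F$ is convex. Marginals of log-concave functions are log-concave by Prékopa's theorem [20], so each $p_j$ is log-concave too.

Fix a value of $\xi$. For $0\le w\le1$, with dots denoting derivatives in $w$, let

$$\phi(w)\triangleq F_\tau(v+w\xi),\qquad \ell_j(w)\triangleq\ln p_j(v+w\xi),\qquad I(w)\triangleq\sum_je^{\ell_j}\dot\ell_j^{\,2}.$$

Log-concavity gives $\ddot\ell_j\le0$. The derivative of $\pi_j$ along $\xi$ is $\pi_j(\xi_j-\sum_k\pi_k\xi_k)$, so $|\dot\ell_j|\le1$. Differentiating $\sum_je^{\ell_j}=1$ twice, and using the common sign of the $\ddot\ell_j$, we obtain

$$\sum_je^{\ell_j}\,|\ddot\ell_j|=I. \tag{3}$$

Since $\dot\phi=\sum_j\xi_je^{\ell_j}$ and $|\xi_j|\le\frac12$, identity (3) gives the two estimates

$$|\phi^{(3)}|=\Big|\sum_j\xi_je^{\ell_j}\big(\dot\ell_j^{\,2}+\ddot\ell_j\big)\Big|\le I,\qquad |\dot I|=\Big|\sum_je^{\ell_j}\big(\dot\ell_j^{\,3}+2\dot\ell_j\ddot\ell_j\big)\Big|\le3I .$$

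Hence $I(w)\le e^{3w}I(0)$, and Taylor's formula yields

$$\big|\phi(1)-\phi(0)-\dot\phi(0)-\tfrac12\ddot\phi(0)\big|\le I(0)\int_0^1\frac{(1-w)^2}2e^{3w}\,dw\le\tfrac12I(0). \tag{4}$$

We next average $I(0)$ over $\xi$. Gaussian integration by parts shows that

$$\mu_j\triangleq\frac{\mathbb E\{g\,\pi_j(v+\sqrt\tau Ag)\}}{p_j(v)}=\sqrt\tau\,A^{\mathsf T}\nabla\ln p_j(v).$$

The vector $\mu_j$ is the mean of a law whose density with respect to the standard normal law is at most $1/p_j(v)$. Jensen's inequality under that law gives

$$e^{|\mu_j|^2}\le\frac{\mathbb Ee^{\langle\mu_j,g\rangle}}{p_j(v)}=\frac{e^{|\mu_j|^2/2}}{p_j(v)} .$$

This is the standard level-one inequality $|\mu_j|^2\le2\ln(1/p_j(v))$. Therefore

$$\mathbb E\,I(0)=\frac1\tau\sum_jp_j(v)|\mu_j|^2\le\frac2\tau\sum_jp_j(v)\ln\frac1{p_j(v)}\le\frac{2\ln N}\tau .$$

We have $\mathbb E\dot\phi(0)=0$ and $\mathbb E\ddot\phi(0)=\mathcal LF_\tau(v)$, so (4) implies

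$$\big|\mathbb EF_\tau(v+\xi)-F_\tau(v)-\tfrac12\mathcal LF_\tau(v)\big|\le\frac{\ln N}\tau. \tag{5}$$

For the Gaussian increment, differentiate the definition of $F_\tau$ twice in $\tau$ to get

$$\partial_\tau^2F_\tau(v)=\frac1{4\tau}\Big(\mathbb E\big\{W^{\mathsf T}\nabla^2F(v+\sqrt\tau W)\,W\big\}-\mathcal LF_\tau(v)\Big).$$

Each $W_j$ has variance at most $\frac14$, so $\mathbb Ee^{W_j^2}\le\sqrt2$ and $\mathbb E\|W\|_\infty^2\le\ln(\sqrt2N)\le\frac32\ln N$. By (2), both terms in parentheses lie in $[0,\frac32\ln N]$. Consequently

$$\big|F_{\tau+1}(v)-F_\tau(v)-\tfrac12\mathcal LF_\tau(v)\big|\le\frac{3\ln N}{16\tau}.$$

Adding this to (5) completes the proof. ▌

**Theorem 1** *Let $S_n$ be the sum of $n$ independent copies of a centered random vector $\xi\in\mathbb R^N$ with $\|\xi\|_\infty\le B$, where $N\ge2$. Let $W$ be a centered Gaussian vector with the covariance of $\xi$. Then for every $v\in\mathbb R^N$,*

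$$\Big|\mathbb E\max_j(v+S_n)_j-\mathbb E\max_j(v+\sqrt n\,W)_j\Big|\le5B\,\ln N\,\ln\Big(e+\frac n{\ln N}\Big).$$

PROOF: By scaling, assume $B=\frac12$. With $S_k$ denoting the partial sums,

$$\mathbb EF(v+S_n)-F_n(v)=\sum_{k=0}^{n-1}\mathbb E\big\{F_k(v+S_{n-k})-F_{k+1}(v+S_{n-k-1})\big\}.$$

Apply Lemma 1 to the $k$th term, conditionally on $S_{n-k-1}$. The absolute value of the sum is at most

$$\frac18+\int_0^n\min\Big\{\frac18,\frac{5\ln N}{4t}\Big\}dt\le\frac18+\frac54\ln N\,\ln\Big(e+\frac n{\ln N}\Big).$$

Since $0\le F(y)-\max_jy_j\le\ln N$, replacing $F$ by the maximum changes the difference of expectations by at most $\ln N$. The result follows from $1+\frac1{8\ln2}+\frac54<\frac52$. ▌

## 5 THE TANGENT LAW

### 5.1 General Machines

Two assumptions are needed.

**A1** Each $q_\theta$ is integrable, and $|q(z,\theta)-q(z,\theta')|\le b$ for all $z,\theta,\theta'$.

**A2** There is a finite nonincreasing function $H$ with the following property. For each $u>0$ and each distribution $Q$, some set of at most $e^{H(u)}$ machines comes within distance $u$ of every machine, the distance being $Q|q_\theta-q_{\theta'}|$.

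Neither assumption concerns the shape of $\mathcal E$. The remainder will be expressed through the distribution-free quantity

$$\varepsilon_n\triangleq\inf_{u>0}\big\{u+b\,\psi\big(H(u)/n\big)\big\},$$

which is nonincreasing in $n$. For $N$ machines, $\varepsilon_n\le b\,\psi(\ln N/n)$. If the losses take values in $[0,1]$ and form a class of pseudo-dimension $d$, Haussler's bound [12] permits $e^{H(u)}=e(d+1)(2e/u)^d$ for $u\le1$. The choice $u=d/n$ then gives

$$\varepsilon_n\le C\,\frac dn\ln^2\frac{en}d\qquad(n\ge d). \tag{6}$$

For the 0-1 loss, $d$ is the VC dimension of the classifiers.

**Lemma 2** *Assume A1–A2 and fix $u>0$. There is a function $V$ such that, for all $k\ge1$ and $a\ge0$,*

$$\big|U_k(a)-V(a/\sqrt k)\big|\le18a\big\{u+b\,\psi\big(H(u)/k\big)\big\}.$$

PROOF: Write $H=H(u)$. We first show, by a standard symmetrization with an offset (cf. [16]), that

$$\mathbb E\sup_{P|q_\theta-q_{\theta'}|\le u}\big|(P_k-P)(q_\theta-q_{\theta'})\big|\le16u+\frac{8bH}k. \tag{7}$$

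Let $f$ range over all the functions $|q_\theta-q_{\theta'}|$. The left side of (7) is at most $4u+\mathbb E\sup_f(P_kf-3Pf)$. Let $P_k'$ be an independent copy of $P_k$, and let $\sigma_i$ be independent random signs. Then

$$\begin{aligned}\mathbb E\sup_f(P_kf-3Pf)&\le\mathbb E\sup_f\big\{2(P_k-P_k')f-(P_k+P_k')f\big\}\\&\le2\,\mathbb E\sup_f\frac1k\sum_{i=1}^k(2\sigma_i-1)f(z_i).\end{aligned}$$

Given the sample, the functions $f$ have a $2u$-net in $L^1(P_k)$ with at most $e^{2H}$ members. Passing to the net changes the last supremum by at most $6u$. Since $0\le f\le b$, each member satisfies

$$\mathbb E_\sigma\exp\Big\{\frac1{2b}\sum_i(2\sigma_i-1)f(z_i)\Big\}\le\exp\sum_i\Big\{\frac{f(z_i)^2}{2b^2}-\frac{f(z_i)}{2b}\Big\}\le1 .$$

The expected maximum over the net is therefore at most $4bH/k$, and (7) follows.

Now partition $\Theta$ into $N\le e^H$ nonempty cells, the $j$th lying within $L^1(P)$-distance $u$ of a machine $\theta_j$. Let $c_j$ be the infimum of $\mathcal E$ on that cell. By (7), $U_k(a)$ is within $a(16u+8bH/k)$ of

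$$\mathbb E\min_j\big\{c_j+a(P_k-P)q_{\theta_j}\big\}=\mathbb E\min_j\big\{c_j+a(P_k-P)(q_{\theta_j}-q_{\theta_1})\big\}. \tag{8}$$

Let $W$ be centered Gaussian with the covariance of $(q_{\theta_j}-q_{\theta_1})_{j\le N}$, and define

$$V(s)\triangleq\mathbb E\min_j\{c_j+sW_j\}.$$

Theorem 1, applied to the negatives with $B=2ab/k$, shows that (8) is within $10ab\,\psi(H/k)$ of $V(a/\sqrt k)$. If $N=1$, the two are equal. Adding the errors proves the lemma. ▌

**Theorem 2 (Tangent law)** *Under Assumptions A1–A2, for every distribution $P$, every training procedure, and all $1\le m<n$,*

$$\mathcal G(n)-\lambda(36\varepsilon_m+\eta_n)\;\le\;\frac{\sqrt n\,\mathcal T(n)-\sqrt m\,\mathcal T(m)}{\sqrt n-\sqrt m}\;\le\;\mathcal G(m)+\lambda(36\varepsilon_m+\eta_m).$$

PROOF: Lemma 2 compares both $U_m(1)$ and $U_n(r)$ with $V(1/\sqrt m)$. It compares both $U_n(1)$ and $U_m(1/r)$ with $V(1/\sqrt n)$. Taking the infimum over $u$ gives

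$$|\mathcal T(m)-U_n(r)|\le36r\varepsilon_m,\qquad|\mathcal T(n)-U_m(1/r)|\le36\varepsilon_m. \tag{9}$$

Combining these with (1), we obtain

$$\begin{aligned}\mathcal T(m)&\le(1-r)\,\mathcal G(n)+r\,\mathcal T(n)+r(36\varepsilon_m+\eta_n),\\ r\,\mathcal T(n)&\le(r-1)\,\mathcal G(m)+\mathcal T(m)+r(36\varepsilon_m+\eta_m).\end{aligned}$$

Rearrange and divide by $r-1$. ▌

For a fixed ratio $n/m$, the remainder (6) is optimal up to its logarithms. Consider all $2^d$ labelings of $d$ points, together with one further point that every classifier labels $0$. For a given $n\ge\max\{d,2\}$, give each of the $d$ points probability $1/n$, and let all true labels be $0$. The training curve vanishes identically, so $\Gamma(m,n)=0$. The exact minimizer that assigns label $1$ to those of the $d$ points it has not seen has

$$\mathcal G(n)=\frac dn\Big(1-\frac1n\Big)^n\ge\frac d{4n}.$$

The offsets $c_j$ in Lemma 2 are unrestricted. Theorem 2 therefore remains true, with the same $\varepsilon_m$, if any fixed nonnegative penalty depending on $\theta$ is added to the loss. Both curves then include the penalty.

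The first corollary shows that the two bounds of Theorem 2 nearly meet at most sample sizes.

**Corollary 1** *Assume A1–A2 and exact training.*

*(a) If $n\ge2m$, then $\mathcal G(n)\le\mathcal G(m)+250\,\varepsilon_m$.*

*(b) For all integers $1\le l\le n/2$,*

$$\frac1n\sum_{k=2n}^{3n-1}\big|\mathcal G(k)-\Gamma(k-l,k)\big|\le\frac ln\big(\mathcal G(n)-\mathcal E^*\big)+C\,\frac nl\,\varepsilon_n .$$

PROOF: Theorem 2 gives

$$\mathcal G(n)\le\mathcal G(m)+72\lambda\varepsilon_m, \tag{10}$$

and $\lambda\le2+\sqrt2$ when $n\ge2m$. This proves (a).

For (b), write $\Gamma_k=\Gamma(k-l,k)$ and $\delta=288\,n\varepsilon_n/l$. For $2n\le k\le4n$, the pair $(k-l,k)$ has $\lambda\le8n/l$, so

$$\mathcal E^*-\delta\le\mathcal G(k)-\delta\le\Gamma_k\le\mathcal G(k-l)+\delta\le\mathcal G(n)+2\delta .$$

The last step is (10) for the pair $(n,k-l)$, which has $\lambda\le6$. For $2n\le k<3n$ we thus have $\Gamma_{k+l}-\delta\le\mathcal G(k)\le\Gamma_k+\delta$, and hence

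$$|\mathcal G(k)-\Gamma_k|\le\Gamma_k-\Gamma_{k+l}+3\delta .$$

The sum of the right sides telescopes, and is at most $l(\mathcal G(n)-\mathcal E^*+3\delta)+3n\delta$. ▌

Thus, whenever $\varepsilon_n=o(\mathcal G(n)-\mathcal E^*)$, the training curve recovers the generalization curve with an average error negligible relative to $\mathcal G(n)-\mathcal E^*$. Part (a) limits a known pathology. More data can make empirical minimization worse [17], but in a VC class doubling the sample can do so by at most $\mathcal O(d\ln^2m/m)$.

**Corollary 2** *Let two exactly trained problems on the same set $\Theta$ satisfy A1–A2 with the same $b$ and $H$. Suppose they have the same error function $\mathcal E$ and the same variances $\operatorname{Var}(q_\theta-q_{\theta'})$. Then their curves satisfy*

$$|\mathcal T(n)-\tilde{\mathcal T}(n)|\le C\varepsilon_n,\qquad\mathcal G(n)\le\tilde{\mathcal G}(m)+C\lambda\varepsilon_m\quad(m<n).$$

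PROOF: Intersect the two partitions used in Lemma 2, and choose $\theta_j$ in each nonempty cell. This replaces $u$ by $2u$ and $H(u)$ by $2H(u)$. By polarization, the two problems now have the same function $V$. This gives the first inequality, and Theorem 2 gives the second. ▌

### 5.2 Smooth Machines

In regular problems the deficit has order $1/n$, which is below the remainder (6). Localization extends the law to this scale.

**A3** The parameter set is $\Theta=[-1,1]^d$. The loss is bounded, and is $L$-Lipschitz in $\theta$ for every $z$. For some $c>0$ and $p\ge1$,

$$\mathcal E(\theta)-\mathcal E^*\ge c\operatorname{dist}(\theta,\Theta^*)^p,$$

where $\Theta^*$ is the set of minimizers of $\mathcal E$.

For a smooth error function, a unique nondegenerate interior minimum gives $p=2$. By the Łojasiewicz inequality, the last condition holds with some $p$ whenever $\mathcal E$ is analytic near $\Theta$. In particular, A3 holds for logistic and tanh networks with the square-law loss under *every* compactly supported distribution. Flat directions, redundant neurons, and tied minima are all allowed.

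**Theorem 3** *Assume A3 and exact training. There are $\gamma>0$ and $K<\infty$, depending on $q$ and $P$, such that Theorem 2 holds for $n/4\le m<n$ with $\varepsilon_m$ replaced by*

$$K\,n^{-\gamma}\big(\mathcal D(n)+1/n\big).$$

PROOF: Constants in this proof depend on $q$ and $P$. Every subset of the cube satisfies A2 with $H(u)=d\ln(1+K_0/u)$, for a common constant $K_0$.

Suppose first that two minimizers $\theta,\theta'$ have losses that differ with positive probability. The central limit theorem gives

$$\mathcal D(n)\ge\mathbb E\big(\mathcal E_n(\theta)-\mathcal E_n(\theta')\big)_+\ge c'/\sqrt n$$

for some $c'>0$. Since $\varepsilon_m=\mathcal O(\ln^2n/n)$, the claim holds with $\gamma=\frac14$.

Otherwise, by continuity and separability, we may discard a null set of examples so that $q(z,\cdot)$ is constant on $\Theta^*$ for every $z$. Let

$$\Theta'\triangleq\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta^*)\le n^{-1/(3p)}\}.$$

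Outside $\Theta'$ the excess error is at least $cn^{-1/3}$. Hoeffding's inequality on a grid of mesh $1/n$ shows that, except with probability $\mathcal O(n^{-2})$,

$$\sup_\theta|\mathcal E_k(\theta)-\mathcal E(\theta)|<\tfrac12cn^{-1/3}\qquad(k=m,n).$$

On this event all empirical minimizers lie in $\Theta'$. Replace $\Theta$ by $\Theta'$, retraining on the exceptional event. This changes $\mathcal T$ and $\mathcal G$ at $m$ and $n$ by $\mathcal O(n^{-2})$, and changes $\Gamma(m,n)$ by $\mathcal O(\lambda n^{-2})$.

The class $\Theta'$ satisfies A1 with $b=2Ln^{-1/(3p)}$. The choice $u=n^{-2}$ shows that its value of $\varepsilon_m$ is $\mathcal O(n^{-1-1/(3p)}\ln^2n)$. Theorem 2 for $\Theta'$ now gives the claim with $\gamma=1/(4p)$. ▌

### 5.3 Relation with AIC

Say that the deficit has *exponent* $\alpha$ if $\mathcal D(k_n)/\mathcal D(n)\to s^{-\alpha}$ whenever $k_n/n\to s>0$. This includes every deficit asymptotic to a positive multiple of $n^{-\alpha}(\ln n)^\beta$.

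**Corollary 3** *Let the deficit have exponent $\alpha$. Suppose that either*

*(i) A1–A2 hold and $\varepsilon_n+\eta_n=o(\mathcal D(n))$, or*

*(ii) A3 holds, training is exact, and $\liminf n\mathcal D(n)>0$.*

*Then*

$$\frac{\mathcal G(n)-\mathcal E^*}{\mathcal D(n)}\to2\alpha-1,\qquad\frac{\mathcal G(n)-\mathcal T(n)}{\mathcal D(n)}\to2\alpha .$$

PROOF: We have $\Gamma(m,n)-\mathcal E^*=(\mathcal D(m)-r\mathcal D(n))/(r-1)$. Fix $1<t\le2$. Apply Theorem 2 or Theorem 3 to the pairs $(\lceil n/t^2\rceil,n)$ and $(n,\lfloor t^2n\rfloor)$. The remainders are $o(\mathcal D(n))$, so the lower and upper limits of $(\mathcal G(n)-\mathcal E^*)/\mathcal D(n)$ lie between

$$\frac{1-t^{1-2\alpha}}{t-1}\qquad\text{and}\qquad\frac{t^{2\alpha}-t}{t-1}.$$

Both bounds tend to $2\alpha-1$ as $t\downarrow1$. Adding $1$ gives the second limit. ▌

In a regular problem $\mathcal D(n)\sim\operatorname{tr}(\Phi^{-1}\Omega)/(2n)$, where $\Phi$ is the Hessian of $\mathcal E$ and $\Omega$ is the covariance of the loss gradient at the optimum. Here $\alpha=1$, and the generalization gap is asymptotic to $\operatorname{tr}(\Phi^{-1}\Omega)/n$. This is Takeuchi's penalty, and the penalty of Wang and Venkatesh at the end of training.

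For $\alpha=\frac23$, the excess error is one third of the deficit. This is the ratio that Watanabe computed for Gibbs learning in his Gaussian example [28]. It also agrees with Groeneboom's identity for Brownian motion with parabolic drift (see [13]), the limit process in one-dimensional cube-root problems [15].

More generally, the unbiased penalty is $2\alpha$ times the deficit. Under the hypotheses of Corollary 3, doubling the deficit, as AIC and the slope heuristics do, is correct exactly when $\alpha=1$. Cortes et al. [10] proposed extrapolating the two curves as power laws with a common exponent and, in the simplest version, a common amplitude. The corollary justifies the common exponent for $\alpha>\frac12$ and shows that the ratio of amplitudes is $2\alpha-1$.

## 6 SIZE SELECTION

Let $\Theta_1,\Theta_2,\ldots$ be classes satisfying A2, with losses in $[0,1]$. Let $\hat\theta_n(d)$ be an exact minimizer in $\Theta_d$ on the full sample, and attach the subscript $d$ to the quantities defined above.

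Fix $m<n$ and a collection of $m$-element subsamples that uses every example equally often. Let $\hat{\mathcal T}_d(m)$ be the average of the minimal empirical errors on these subsamples, and let $\hat{\mathcal T}_d(n)$ be the minimal empirical error on the full sample. Define

$$\hat\Gamma_d\triangleq\frac{r\hat{\mathcal T}_d(n)-\hat{\mathcal T}_d(m)}{r-1},\qquad w_d\triangleq36\,\varepsilon_{m,d}+2\sqrt{\frac{\ln(d+1)}n}.$$

With four disjoint subsamples of size $n/4$, for example, $\hat\Gamma_d=2\hat{\mathcal T}_d(n)-\hat{\mathcal T}_d(n/4)$.

**Criterion T** *Select the machine size*

$$\hat d\triangleq\arg\min_d\big\{\hat\Gamma_d+\lambda w_d\big\}.$$

The minimum exists because $\hat\Gamma_d$ is bounded and $w_d\to\infty$.

**Theorem 4** *For every distribution $P$, Criterion T satisfies*

$$\mathbb E\,\mathcal E\big(\hat\theta_n(\hat d)\big)\le\min_d\big\{\mathcal G_d(m)+2\lambda w_d\big\}.$$

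PROOF: A relation between expectations at each fixed size does not control a size chosen from the data, so we use a pathwise form of (1). Put

$$\hat U_d\triangleq\inf_{\theta\in\Theta_d}\big\{\mathcal E(\theta)+r(\mathcal E_n-\mathcal E)(\theta)\big\},\qquad Y_d\triangleq\frac{\hat{\mathcal T}_d(m)-\hat U_d}{r-1}.$$

Evaluating the expression in braces at $\hat\theta_n(d)$ shows that $\mathcal E(\hat\theta_n(d))\le\hat\Gamma_d+Y_d$. By (9), $\mathbb EY_d\le36\lambda\varepsilon_{m,d}$.

Changing one example changes $\hat{\mathcal T}_d(m)$ by at most $1/n$ and $\hat U_d$ by at most $r/n$. It therefore changes $Y_d$ by at most $2\lambda/n$. The bounded differences inequality [19] gives $\mathbb P\{Y_d-\mathbb EY_d>t\}\le e^{-nt^2/(2\lambda^2)}$. Hence, for $s\ge0$,

$$\mathbb P\Big\{\sup_d(Y_d-\lambda w_d)>\frac{\lambda s}{\sqrt n}\Big\}\le e^{-s^2/2}\sum_{d\ge1}\frac1{(d+1)^2}.$$

Integrating in $s$ gives $\mathbb E\sup_d(Y_d-\lambda w_d)\le\lambda/\sqrt n$. By the definition of $\hat d$, for every fixed $d$,

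$$\mathbb E\,\mathcal E\big(\hat\theta_n(\hat d)\big)\le\mathbb E\hat\Gamma_d+\lambda w_d+\lambda/\sqrt n .$$

Theorem 2 gives $\mathbb E\hat\Gamma_d\le\mathcal G_d(m)+36\lambda\varepsilon_{m,d}$. Since $36\varepsilon_{m,d}+1/\sqrt n\le w_d$, the result follows. ▌

The benchmark here is the actual generalization error of each size. Structural risk minimization [25] competes instead with upper bounds containing terms of order $\sqrt{d/n}$. Hold-out validation has a guarantee of the present kind for machines trained on $m$ examples. Kearns et al. [14] showed that rules based only on the training error and the ratio $d/n$ cannot match it on all problems. Theorem 4 shows that training errors at two sample sizes suffice, up to the stated remainder, and that the selected machine can be trained on all the data.

### 6.1 Relation with MDL

For the mixture codes of the minimum description length (MDL) principle [21], the increment of the expected code length equals the generalization error of the predictive density. The analogous quantity for empirical minimization is

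$$\frac{n\mathcal T(n)-m\mathcal T(m)}{n-m}=\mathcal T(n)+\frac{\mathcal T(n)-\mathcal T(m)}{r^2-1}.$$

The correction to $\mathcal T(n)$ in $\Gamma(m,n)$ is larger by the factor $r+1$, which tends to $2$ for short chords. Differencing in $n$ thus recovers only half of the generalization gap, and differencing in $\sqrt n$ recovers all of it.

The remainder (6) exceeds the order $d\ln n/n$ of the MDL penalty by at most one logarithmic factor. When the gap is much larger than this remainder, a penalty of MDL size is too small, and the tangent law supplies the correct one.

## 7 CONCLUSIONS

Up to an error comparable, within logarithms, to that of noiseless learning, the generalization curve of empirical minimization can be read from the tangents of its training curve. The shape of the error surface affects both curves but does not enter the relation between them. The symmetric curves of regular models and the asymmetric curves of flat and discontinuous problems are instances of this one relation.

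The law has two limitations. For general classes it can fail at the scale $d/n$, as the noiseless example shows. It is also informative only when the optimization error is small compared with the gap, so it does not describe gradient descent stopped far from the empirical minimum. We do not know whether the second logarithm in Theorem 1 is necessary.
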